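# The Regret Exponent of Dyadic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dyadic RL (Li et al., 2023) is a two-level algorithm for mobile health in which a weekly agent is rewarded with a posterior draw of a daily agent's value function. The weekly agent acts on the previous week's draw, and the daily agent then draws again. We ask what this lag costs. With a shared draw, regret over $T$ weeks is polylogarithmic. With the lag, it is almost surely polynomial in every tabular environment where some suboptimal weekly action leaves the daily agent a choice that matters. For almost every environment, we prove that regret is $T^{\gamma+o(1)}$ and give $\gamma$ in closed form. The exponent depends on neither the reward noise nor the posterior scale, and it takes every value in $(0,1/2)$. For deterministic or tree-structured dynamics, it is determined by a concave program. No formula can cover all environments: we construct one in which the growth exponent varies from run to run.

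## 1 Introduction

Mobile health interventions often run on two clocks. A patient and a care partner may be invited to a game once a week, while reminders are chosen daily. Li et al. (2023) designed dyadic RL for this setting. A low-level agent runs randomized least-squares value iteration (RLSVI) within each week, or time block. A high-level agent runs Thompson sampling across blocks, with past rewards relabeled using a draw of the low-level value function.

In their Algorithm 2, relabeling occurs at the end of a block. The next high-level action is therefore based on one draw, and the low-level actions that follow it are based on another. Their regret analysis identifies the procedure with a single run of RLSVI, which would require the two draws to coincide. We ask how the algorithm behaves as written.

A heuristic shows why the difference matters. Suppose an inferior high-level action loses $G$, and under it an inferior low-level action loses a further $\Delta$. If this combination has been tried $n$ times, a draw makes it look best overall with probability about $e^{-n(G+\Delta)^2/2\sigma^2}$. The high-level agent then pays $G$ to explore it. But the low-level agent redraws, and tries it only with probability about $e^{-n\Delta^2/2\sigma^2}$. The count $n$ grows until the product of these probabilities is about $1/T$. By then the high-level agent has paid about $T^{\Delta^2/(\Delta^2+(G+\Delta)^2)}$ times.

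We make three contributions.

1. We characterize the tabular environments in which dyadic RL has polynomial regret, and we bound the exponent on both sides. Sharing the draw removes the polynomial term.
2. We determine the exponent exactly for almost every environment, and also for deterministic and tree-structured dynamics.
3. We show that a deterministic exponent need not exist in the remaining environments.

Section 2 describes the setting, Section 3 states the results, and Section 4 works through toy environments. Proofs are in the appendices.

### 1.1 Related work

**Randomized value functions.** RLSVI is due to Osband et al. (2016). Russo (2019) proved the worst-case bound from which Li et al. derive their $\tilde O(\sqrt T)$ guarantee. Agrawal et al. (2021) and Xiong et al. (2022) obtained sharper bounds for variants of RLSVI. These analyses follow one draw for a whole episode. Logarithmic gap-dependent regret is known for a randomized form of Q-learning (Wang et al., 2025).

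**Commitment to a draw.** It is known that resampling within an episode can disrupt exploration. Russo et al. (2018) and Dimakopoulou and Van Roy (2018) illustrate this on long chains, with resampling at every step. Our mechanism is a form of this failure of commitment. The new finding is that a single redraw changes the asymptotic order of regret on almost every fixed environment, by an amount that can be computed.

**Hierarchical and almost-sure analyses of Thompson sampling.** Carlsson et al. (2021) train a high-level sampler on raw rewards and give logarithmic bounds under a dominance assumption. For ordinary Gaussian Thompson sampling, Fan and Glynn (2022) prove that an arm with gap $\Delta$ is played $(2+o(1))\Delta^{-2}\log T$ times almost surely. The heuristic above is a two-stage version of their calculation. Our convergence argument in Appendix B is in the spirit of those for sequential D-optimal design (Wynn, 1970) and proportionally fair scheduling (Kushner and Whiting, 2004).

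## 2 Dyadic RL

### 2.1 Notation and setup

There are $K$ dyads, each observed for $W$ blocks of $H$ periods. We number the blocks $t=1,\dots,T$, where $T=KW$, and let $K\to\infty$. Block $t$ has a high-level state $z_t$ and a high-level action $a_t$.

Each pair $i=(z,a)$ defines a *task*, an MDP of horizon $H$ with its own initial distribution. The *cells* of a task are its reachable triples $x=(h,s,b)$ of period, low-level state and low-level action. We add a root cell $\circ_i$ in period $0$, which pays nothing and leads to the initial state. Cells and policies of different tasks are regarded as distinct.

For a deterministic Markov policy $\pi$ of task $i=(z,a)$, let $d_\pi(x)$ be its probability of visiting $x$, and let $V_\pi$ be its value. Define

$$V_i^*=\max_\pi V_\pi,\qquad V^*(z)=\max_a V^*_{(z,a)},\qquad G_i=V^*(z)-V_i^*,\qquad \Delta_\pi=V_i^*-V_\pi .$$

We call $\pi$ *optimal* if $\Delta_\pi=0$, so optimality is relative to the task. Let $\operatorname{gap}(h,s,b)=V_h^*(s)-Q_h^*(s,b)$ be the usual action gap within the task, with gap zero at the root. Then

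$$\Delta_\pi=\sum_x d_\pi(x)\operatorname{gap}(x).\tag{1}$$

If block $t$ uses task $i_t$ and policy $\pi_t$, the regret is $R_T=\sum_{t\le T}(G_{i_t}+\Delta_{\pi_t})$. Li et al. study $\mathbb E R_T$.

### 2.2 Assumptions on the environment

We work in the tabular setting of their regret theorem. State and action sets are finite, and rewards lie in $[0,1]$. At each cell, the reward and next state have a fixed law, independently of the past.

The high-level states are exogenous, and the sequences belonging to different dyads are i.i.d. We discard high-level states that cannot occur. The available low-level actions may depend on the state, and ties between actions are allowed.

### 2.3 The algorithm

We use one-hot features. At both levels, the noise variance is $\sigma_t^2$ and the prior precision is $1/\sigma_t^2$. For any $\sigma>0$ and $c_0>1$, we allow two tunings:

- *Constant tuning:* $\sigma_t^2=\sigma^2$, as in the experiments of Li et al.
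- *Logarithmic tuning:* $\sigma_t^2=\sigma^2\log(c_0\max\{1,\ell_t\})$, as in their theorem. Here $\ell_t$ counts earlier blocks with high-level state $z_t$.

Put $L_t=\sigma^2\log t$ in the first case and $L_t=\sigma^2\log^2t$ in the second.

Let $n_t(x)$ be one plus the number of visits to $x$ before block $t$. Let $\hat r_t(x)$ and $\hat P_t(s'\mid x)$ be the reward total and the transition count at $x$, each divided by $n_t(x)$. With independent standard Gaussians $g_t(x)$, the low-level draw at $x=(h,s,b)$ is

$$\tilde Q_t(x)=\hat r_t(x)+\sum_{s'}\hat P_t(s'\mid x)\max_{b'}\tilde Q_t(h+1,s',b')+\frac{\sigma_tg_t(x)}{\sqrt{n_t(x)}},\tag{2}$$

with zero terminal values. Algorithm 2 of Li et al. selects the task $i=(z_t,a)$ that maximizes

$$\sum_s\hat P_t(s\mid\circ_i)\max_b\tilde Q_{t-1}(1,s,b)+\frac{\sigma_tg_t(\circ_i)}{\sqrt{n_t(\circ_i)}}.\tag{3}$$

It then follows the policy $\pi_t$ that is greedy for $\tilde Q_t$ in that task. The index $t-1$ in (3) is the lag. The *shared-draw* version replaces it by $t$.

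## 3 The Regret Exponent

Call task $i$ a *decoy* if $G_i>0$ and the task has a suboptimal policy. Let $\mathcal D$ be the set of decoys. For $i\in\mathcal D$, let $\Delta_i^-$ and $\Delta_i^+$ be the smallest and largest positive values of $\Delta_\pi$. Set

$$\gamma_i^\pm=\frac{(\Delta_i^\pm)^2}{(\Delta_i^\pm)^2+(G_i+\Delta_i^\pm)^2}\in(0,\tfrac12),\qquad \gamma^\pm=\max_{i\in\mathcal D}\gamma_i^\pm,$$

with $\gamma^\pm=0$ if there are no decoys. Statements hold under both tunings unless one is specified.

**Theorem 1 (Polynomial regret).** *In every environment, dyadic RL almost surely satisfies*

$$T^{\gamma^--o(1)}\le 1+R_T\le T^{\gamma^++o(1)}.$$

*The lower bound also holds for $1+\mathbb ER_T$. Under logarithmic tuning, so does the upper bound.*

Thus regret grows polynomially exactly when there is a decoy. If both agents always have at least two actions, this is the case for almost every choice of mean rewards.

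To state the exact exponent, let $Y_i$ be the set of cells that no optimal policy of task $i$ visits. Consider the convex cone generated by the restrictions $d_\pi|_{Y_i}$. We call the task *flat* if, for some positive probability vector $p$ on $Y_i$, this cone is generated by a set $\mathcal E$ of nonzero vectors $e$ with $e(x)\in\{0,p(x)\}$.

For a flat task, write $\Delta(e)=\sum_xe(x)\operatorname{gap}(x)$, which is positive by (1). Let $c_i^*$ be the unique solution of

$$\text{maximize }\ \sum_{x\in Y_i}p(x)\log c(x)\quad\text{over }\ c\in\mathcal P=\operatorname{conv}\{e/\Delta(e)^2:e\in\mathcal E\}.$$

**Theorem 2 (Exact exponent).** *Suppose that $\mathcal D\neq\emptyset$ and every decoy is flat. Then almost surely*

$$\lim_{T\to\infty}\frac{\log R_T}{\log T}=\gamma:=\max_{i\in\mathcal D}\ \max_{\pi\text{ of task }i}\ \frac{\Sigma_\pi}{\Sigma_\pi+(G_i+\Delta_\pi)^2},\qquad \Sigma_\pi=\sum_{x\in Y_i}\frac{d_\pi(x)^2}{c_i^*(x)}.\tag{4}$$

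*A decoy is flat in each of the following cases.*

*(a) Every reachable pair $(h,s)$ is reached by some optimal policy. In this case*

$$\Sigma_\pi=\sum_x d_\pi(x)^2\operatorname{gap}(x)^2 .$$

*(b) Transitions after the initial state are deterministic.*

*(c) Each cell can be reached through only one sequence of earlier cells.*

*If every decoy satisfies (a), then under logarithmic tuning $\mathbb ER_T=T^{\gamma+o(1)}$ as well.*

Case (a) holds whenever all transition probabilities are positive, so it covers almost every environment. Some restriction is nevertheless necessary.

**Theorem 3 (Random exponent).** *There are an environment and numbers $0<\gamma'<\gamma''$ such that each of the events*

$$\Big\{\limsup_T\frac{\log R_T}{\log T}\le\gamma'\Big\},\qquad\Big\{\liminf_T\frac{\log R_T}{\log T}\ge\gamma''\Big\}$$

*has positive probability.*

The following comparison confirms that the lag is responsible.

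**Proposition 4.** *In every environment, the shared-draw version satisfies $R_T=O(L_T)$ almost surely.*

Sharing the draw requires no extra computation. One only has to draw and relabel before choosing the high-level action.

These results are consistent with the $\sqrt{KW}$ rate stated by Li et al. Theorem 1 establishes that rate on each fixed environment for the algorithm as written. The first example below shows that the power $1/2$ cannot be lowered, even if constants may depend on the environment.

## 4 Toy Environments

Each environment below has one high-level state and two tasks, one of which is a decoy with gap $G$.

**Toy environment 1.** Take $H=1$ and one low-level state. The decoy has two actions whose means differ by $\Delta$. Theorem 2 gives

$$\gamma=\frac{\Delta^2}{\Delta^2+(G+\Delta)^2}.$$

Equal gaps give regret $T^{1/5+o(1)}$, even with noiseless rewards. As $G/\Delta$ varies, $\gamma$ covers $(0,1/2)$. Making the inferior low-level action worse, and so easier to recognize, increases the exponent.

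**Toy environment 2.** Keep one low-level state, and give the decoy a binary choice with gap $\Delta$ in each of $H$ periods. Then

$$\gamma=\max_{1\le j\le H}\frac{j\Delta^2}{j\Delta^2+(G+j\Delta)^2}.$$

If $G=m\Delta$ for an integer $m\le H$, the maximum is attained at $j=m$ and equals $1/(1+4m)$. The draws that mislead the high-level agent can thus overrate several daily actions at once.

**Toy environment 3.** This environment proves Theorem 3. Rewards are deterministic. The good task has no choices and pays $1$ in total. The decoy starts uniformly in a state $j\in\{1,2,3\}$, where there are two actions:

- *Stay* pays $1/2$ and leads to an absorbing state.
- *Go* pays $1/2-3\tau\sqrt{k_j}$, where $(k_1,k_2,k_3)=(5,8,8)$. It leads to one of three further absorbing states, with law $P_j$.

The laws are

$$P_1=(\tfrac13,\tfrac13,\tfrac13),\qquad P_2=(\tfrac38,\tfrac58,0),\qquad P_3=(\tfrac38,0,\tfrac58).$$

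Absorbing states have one action and no reward. We take $H$ large and $\tau>0$ small. The algorithm can learn about the three absorbing states mostly through state 1, or mostly through states 2 and 3. Appendix C shows that both patterns sustain themselves and that they give different exponents.

## Discussion

Our analysis has several limits.

1. The results are asymptotic. They do not quantify the loss at the sample size of a clinical trial.
2. We analyze the published pseudocode with one-hot features. We make no claim about the released software or about general linear features.
3. Our constants depend on the environment. We do not prove a uniform finite-time bound for the lagged algorithm.
4. For decoys that are not flat, we do not know whether $\log R_T/\log T$ always converges, even to a random limit.

## Appendix A. Proof of Theorem 1

Constants depend only on the environment and the tuning unless indicated otherwise. We write $|\cdot|$ for the Euclidean norm, and vector inequalities are coordinatewise. Let $d_{\min}$ be the smallest positive value of $d_\pi(x)$. Define

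$$\bar n_t(x)=\sum_{s<t}d_{\pi_s}(x),\qquad \phi_{t,\pi}(x)=d_\pi(x)\sqrt{2L_t/n_t(x)},\qquad w_t(\pi)=|\phi_{t,\pi}|.$$

We call $w_t(\pi)$ the *width* of $\pi$.

### A.1 Scores and good events

For $t\ge2$, define vectors $u_t,v_t$ on all cells as follows. At non-root cells,

$$(u_t(x),v_t(x))=(g_{t-1}(x),g_t(x))/\sqrt{2\log t}.$$

At roots, use $(g_t(x),g_t'(x))/\sqrt{2\log t}$, where $g'_t$ is an independent auxiliary standard Gaussian. Then $\sqrt{2\log t}\,(u_t,v_t)$ is a standard Gaussian vector. These vectors are independent along even $t$, and also along odd $t$. For fixed $q>0$, the chi-square tail bound gives

$$\mathbb P(|u_t|^2+|v_t|^2\ge q)\le t^{-q+o(1)}.\tag{5}$$

By dynamic programming, (3) equals the maximum of $U_t^{\rm hi}(\pi)$ over policies of task $i$, and $\pi_t$ maximizes $U_t^{\rm lo}$ in the selected task, where

$$\begin{aligned}U_t^{\rm hi}(\pi)&=\hat V^{\rm hi}_{t,\pi}+\sum_x\rho^{\rm hi}_{t,\pi}(x)\,\phi_{t,\pi}(x)\,u_t(x),\\ U_t^{\rm lo}(\pi)&=\hat V^{\rm lo}_{t,\pi}+\sum_x\rho^{\rm lo}_{t,\pi}(x)\,\phi_{t,\pi}(x)\,v_t(x).\end{aligned}\tag{6}$$

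Here $\hat V\in[0,H]$ is the value of $\pi$ in the estimated model. The high-level model uses the time-$t$ estimate at the root and time-$(t-1)$ estimates elsewhere. The auxiliary root noise shifts all low-level scores in a task equally.

The estimated visit probabilities $\hat d\in[0,1]$ vanish wherever $d_\pi$ does. Where $d_\pi(x)>0$, the coefficients in (6) are

$$\rho(x)=\frac{\hat d(x)}{d_\pi(x)}\;\sigma_{t'}\sqrt{\frac{\log t}{L_t}}\;\sqrt{\frac{n_t(x)}{n_{t'}(x)}},$$

with $t'=t-1$ for non-root cells in the high-level score and $t'=t$ otherwise.

Call block $t$ *$\delta$-accurate* if all the quantities $|\hat V-V_\pi|$, $|\rho(x)-1|$ and $|\bar n_t(x)/n_t(x)-1|$ are at most $\delta$.

We generate the data by assigning each policy an i.i.d. sequence of trajectories, used in order. For a task $i=(z,a)$ and nonnegative vectors $\xi,\zeta$ on its cells, define

$$C_T(i,\xi,\zeta)=\{t\in[T/2,T]:\ z_t=z;\ \ u_t\ge\xi,\ v_t\ge\zeta\text{ on task }i;\ \ u_t\le0\text{ on other tasks}\}.$$

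Let $\mathcal G_T(\varepsilon)$ be the event that the following hold.

- **(G1)** For $t\in[T/2,T]$, we have $|v_t|\le2$, and both $\sigma_{t-1}$ and $\sigma_t$ are within a factor $1\pm\varepsilon$ of $\sqrt{L_t/\log t}$.
- **(G2)** Whenever $q=|\xi|^2+|\zeta|^2\le1-2\varepsilon$, the set $C_T(i,\xi,\zeta)$ has at least $T^{1-q-\varepsilon}$ elements.
- **(G3)** For every policy and every $k$, the visit, reward and transition totals at each cell over the policy's first $k$ trajectories are within $\varepsilon(k+L_T)$ of their means.

**Lemma 1.** *Almost surely, $\mathcal G_T(\varepsilon)$ holds for all large $T$. Under logarithmic tuning, it fails with probability $O_\varepsilon(T^{-2})$.*

*Proof.* Outside an exponentially unlikely event, each high-level state occurs at least $cT$ times in each of $[1,T/4]$ and $[T/2,T]$. With (5), this shows that (G1) fails with probability $O(T^{-2})$.

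For (G2), round $(\xi,\zeta)$ up to a fixed finite grid, increasing $q$ by at most $\varepsilon/2$. Condition on the high-level states, and keep at least $cT/2$ occurrences of $z$ in $[T/2,T]$ having the same parity. Each satisfies the rounded requirements independently, with probability at least $T^{-q-\varepsilon/2-o(1)}$. Chernoff's bound and a union bound over the grid give failure probability $O_\varepsilon(e^{-T^\varepsilon/8})$.

The strong law gives (G3) for all large $T$, since $L_T\to\infty$. By Hoeffding's inequality, (G3) fails with probability at most $C\sum_ke^{-2\varepsilon^2(k+2L_T)}$. This is $O_\varepsilon(T^{-2})$ under logarithmic tuning. ∎

At most $\bar n_t(x)/d_{\min}$ blocks before $t$ use a policy that can visit $x$. Summing (G3) over those policies gives

$$|n_t(x)-1-\bar n_t(x)|\le C\varepsilon(\bar n_t(x)+L_T).\tag{7}$$

The reward and transition totals at $x$ are within the same distance of $\bar n_t(x)$ times their per-visit means. For small $\varepsilon$, (7) implies $\bar n_t\le2n_t+L_T$.

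**Lemma 2.** *For each $c>0$, only $O_c(L_T)$ blocks $t\le T$ satisfy both $w_t(\pi_t)\ge c$ and $\bar n_t\le2n_t+L_T$.*

*Proof.* Since $\sum_xd_\pi(x)^2\le H+1$, such a block has a cell $x$ with $d_{\pi_t}(x)\ge d_{\min}$ and $n_t(x)\le2(H+1)L_T/c^2$. Thus $\bar n_t(x)=O_c(L_T)$, and the block increases $\bar n(x)$ by at least $d_{\min}$. Sum over the finitely many cells. ∎

**Lemma 3.** *For each $\delta>0$ there is $\varepsilon>0$ such that the following holds for large $T$. If $\mathcal G_{T'}(\varepsilon)$ holds for all $T'\in[2^{-H}T,T]$, then block $T$ is $\delta$-accurate.*

*Proof.* Put $c_1=(d_{\min}/(4H+4))^2$. We show by induction on $h=0,\dots,H$ that $n_{T'}(x)\ge c_1L_{T'}$ for all cells $x$ of period $h$ and all $T'\in[2^{h-H}T,T]$.

Fix such $x$ and $T'$. Let $i$ be the task of $x$, and choose $\pi$ with $d_\pi(x)>0$. By the induction hypothesis and (7), the estimates at cells of earlier periods have error $O(\varepsilon)$ at times $t-1$ and $t$, for every $t\in[T'/2,T']$. Hence both coefficients $\rho_{t,\pi}(x)$ are at least $1/2$ on this interval.

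Suppose $n_{T'}(x)<c_1L_{T'}$, and take $\xi=\zeta=\frac12\mathbf 1_x$. For $t\in C_{T'}(i,\xi,\zeta)$, both scores of $\pi$ are at least $d_{\min}/(4\sqrt{c_1})=H+1$. High-level scores in other tasks are at most $H$. So task $i$ is selected and $U_t^{\rm lo}(\pi_t)\ge H+1$.

Since $\rho^{\rm lo}\le2/d_{\min}$ and $|v_t|\le2$, this forces $w_t(\pi_t)\ge d_{\min}/4$. By (G2) there are at least $(T')^{1/2-\varepsilon}$ such blocks, contradicting Lemma 2.

Thus $n_T\ge c_1L_T$ at every cell. By (G1) and (7), block $T$ is $O(\varepsilon)$-accurate. ∎

### A.2 Balancing the two draws

The next lemma says that it cannot remain easy to mislead both agents in the same block.

**Lemma 4.** *For each $\delta\in(0,1]$ there is $\varepsilon>0$ such that the following holds for large $T$. Suppose (G1) and (G2) hold, and all blocks in $[T/2,T]$ are $\varepsilon$-accurate. Then any two policies $\pi,\pi'$ of any task $i$ satisfy*

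$$\frac{(G_i+\Delta_\pi+\delta)^2}{w_T(\pi)^2}+\frac{(\Delta_{\pi'}+\delta)^2}{w_T(\pi')^2}\ge1.\tag{8}$$

*Proof.* Suppose (8) fails for $i=(z,a)$. Take

$$\xi=(G_i+\Delta_\pi+\tfrac\delta2)\frac{\phi_{T,\pi}}{w_T(\pi)^2},\qquad\zeta=(\Delta_{\pi'}+\tfrac\delta2)\frac{\phi_{T,\pi'}}{w_T(\pi')^2}.$$

Both $G_i+\Delta_\pi$ and $\Delta_{\pi'}$ are at most $H$. So, for small $\varepsilon$,

$$|\xi|^2+|\zeta|^2\le\Big(\frac{H+\delta/2}{H+\delta}\Big)^2\le1-2\varepsilon.$$

By (G2), the set $C_T(i,\xi,\zeta)$ has at least $T^\varepsilon$ elements. Let $t$ be one of them. Counts are nondecreasing and $L_t/L_T\to1$, so $\phi_{t,\cdot}\ge(1-\varepsilon)\phi_{T,\cdot}$. For small $\varepsilon$, (6) then gives

$$U_t^{\rm hi}(\pi)\ge V^*(z)+\delta/4,\qquad U_t^{\rm lo}(\pi')\ge V_i^*+\delta/4.$$

Competing tasks have high-level scores at most $V^*(z)+\varepsilon$, so $i$ is selected. Also,

$$V_i^*+\delta/4\le U_t^{\rm lo}(\pi_t)\le V_i^*+\varepsilon+2(1+\varepsilon)w_t(\pi_t).$$

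Hence $w_t(\pi_t)\ge\delta/16$ in at least $T^\varepsilon$ blocks, contradicting Lemma 2. ∎

Call block $t$ *$\delta$-regular* if it is $\delta$-accurate, (8) holds at $t$, and $|u_t|^2+|v_t|^2\le1+\delta$. Lemmas 1, 3 and 4, together with (5), give two facts for each $\delta$:

- Almost surely, all large blocks are $\delta$-regular.
- Under logarithmic tuning, block $t$ is irregular with probability $O_\delta(1/t)$.

Consider a $\delta$-regular block. Taking $\pi'=\pi$ in (8) shows that all widths are at most $\sqrt2(H+1)$. It also shows that $w_t(\pi)\le\sqrt2\delta$ when $G_i=\Delta_\pi=0$. By Cauchy–Schwarz,

$$|U_t^{\rm hi}(\pi)-V_\pi|\le w_t(\pi)|u_t|+O(\delta),\qquad|U_t^{\rm lo}(\pi)-V_\pi|\le w_t(\pi)|v_t|+O(\delta).\tag{9}$$

Comparing $\pi_t$ with an optimal policy $\pi^*$ of the selected task gives

$$(w_t(\pi_t)+w_t(\pi^*))\,|v_t|\ge\Delta_{\pi_t}-O(\delta).\tag{10}$$

Now fix a task $i$ with $G_i>0$. Define

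$$\alpha_t=\min_\pi\frac{(G_i+\Delta_\pi)^2}{w_t(\pi)^2}.$$

If $i$ is a decoy, also define $\|d\|_n^2=\sum_{x\in Y_i}d(x)^2/n(x)$ for positive vectors $n$, and

$$\beta_t=\min_{\Delta_\pi>0}\frac{\Delta_\pi^2}{w_t(\pi)^2},\qquad\mathsf A(n)=\min_{\Delta_\pi>0}\frac{(G_i+\Delta_\pi)^2}{\|d_\pi\|_n^2},\qquad\mathsf B(n)=\min_{\Delta_\pi>0}\frac{\Delta_\pi^2}{\|d_\pi\|_n^2}.$$

The functions $\mathsf A$ and $\mathsf B$ are continuous, nondecreasing and homogeneous of degree one. Put $\Gamma_i=\mathsf B/(\mathsf A+\mathsf B)$ and $\bar\gamma_i=\sup_n\Gamma_i(n)$. The definitions give

$$\gamma_i^-\le\Gamma_i\le\gamma_i^+,\qquad\alpha_t\le\frac{\mathsf A(n_t)}{2L_t},\qquad\beta_t\le\frac{\mathsf B(n_t)}{2L_t}.\tag{11}$$

A *probe* of a task is a block that selects it and uses a suboptimal policy. Counts on $Y_i$ change only in probes of $i$.

**Lemma 5.** *For small $\delta$, a $\delta$-regular block has the following properties.*

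*(i) If $i$ is selected, then $|u_t|^2\ge\alpha_t-O(\delta)$.*

*(ii) If $i$ is a decoy, then $\alpha_t+\beta_t\ge1-O(\delta)$ and $\alpha_t\ge1-\bar\gamma_i-O(\delta)$. Otherwise $\alpha_t\ge1-O(\delta)$.*

*(iii) If the block is a probe of $i$, then*

$$\mathsf A(n_t)+\mathsf B(n_t)\le(2+O(\delta))L_t,\qquad\frac{\Delta_{\pi_t}^2}{\|d_{\pi_t}\|_{n_t}^2}\le(1+O(\delta))\,\mathsf B(n_t).$$

*Proof.* (i) An optimal policy of a best task has high-level score at least $V^*(z_t)-O(\delta)$. By (9), some policy of $i$ must therefore satisfy $w_t(\pi)|u_t|\ge G_i+\Delta_\pi-O(\delta)$. The claim follows because $G_i>0$ and $|u_t|^2\le2$.

For the other parts we need an observation. Suppose $i$ is a decoy and $\alpha_t\le1-c$ for a constant $c>0$. Apply (8) with $\pi$ attaining $\alpha_t$ and $\pi'$ optimal. This gives $w_t(\pi')=O(\delta)$. Every cell outside $Y_i$ is visited by some such $\pi'$. Hence, for all policies $\pi$ of the task,

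$$w_t(\pi)^2=2L_t\|d_\pi\|_{n_t}^2+O(\delta^2),\qquad\text{and so}\qquad\alpha_t=\frac{\mathsf A(n_t)}{2L_t}+O(\delta).\tag{12}$$

For the second identity, note that the policy attaining $\alpha_t$ has width at least $G_i$, and is therefore suboptimal.

(ii) For a decoy, (8) applied to the two minimizers gives the first claim. The second is immediate unless $\alpha_t\le1-\bar\gamma_i$. In that case (11) and (12) give

$$\alpha_t+O(\delta)\ge(1-\bar\gamma_i)\frac{\mathsf A(n_t)+\mathsf B(n_t)}{2L_t}\ge(1-\bar\gamma_i)(\alpha_t+\beta_t),$$

and the first claim finishes the argument. If $i$ is not a decoy, all its policies have $\Delta_\pi=0$, and we use (8) with $\pi'=\pi$.

(iii) Widths are bounded, so (10) bounds $|v_t|^2$ below by a positive constant. By (i) and regularity,

$$\alpha_t+|v_t|^2\le1+O(\delta).$$

Thus (12) applies, and $w_t(\pi^*)=O(\delta)$. Now (10) bounds $w_t(\pi_t)$ below by a positive constant, and with (12) it gives

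$$\frac{\mathsf B(n_t)}{2L_t}\le\frac{\Delta_{\pi_t}^2}{2L_t\|d_{\pi_t}\|_{n_t}^2}\le|v_t|^2+O(\delta)\le1-\alpha_t+O(\delta)\le\beta_t+O(\delta)\le\frac{\mathsf B(n_t)}{2L_t}+O(\delta).$$

The first claim follows from this chain and (12). The second follows because bounded widths keep $\beta_t$ away from zero. ∎

### A.3 Counting selections

Let $N_T(i)$ count selections of task $i$ up to $T$, and put $Z_T(q)=\#\{2\le t\le T:|u_t|^2\ge q\}$. For $q\in(0,1)$, (5) gives $\mathbb EZ_T(q)\le T^{1-q+o(1)}$. Markov's inequality along powers of two, Borel–Cantelli and monotonicity then show that almost surely

$$Z_T(q)\le T^{1-q+o(1)}\quad\text{for all }q\in(0,1).\tag{13}$$

**Lemma 6.** *Almost surely, every decoy satisfies*

$$\liminf_t\Gamma_i(n_t)\le\liminf_T\frac{\log N_T(i)}{\log T}\le\limsup_T\frac{\log N_T(i)}{\log T}\le\limsup_t\Gamma_i(n_t).$$

*Proof.* Widths are eventually bounded, so all counts diverge. In particular, $i$ is probed infinitely often. If $s$ is its last probe before $t$, then $n_t\le n_s+1$ on $Y_i$. Lemma 5(iii) gives

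$$\mathsf A(n_t)+\mathsf B(n_t)\le(2+o(1))L_s\le(2+o(1))L_t.$$

Combining this with (11) and $\alpha_t+\beta_t\ge1-o(1)$ yields

$$\alpha_t=1-\Gamma_i(n_t)+o(1).$$

The upper bound now follows from Lemma 5(i) and (13).

For the lower bound, let $\pi$ attain $\alpha_T$, and take $\xi=(G_i+\Delta_\pi+\delta)\phi_{T,\pi}/w_T(\pi)^2$. Then $|\xi|^2\le\alpha_T+O(\delta)$, which is bounded away from one for small $\delta$. As in Lemma 4, for large $T$ every block of $C_T(i,\xi,0)$ selects $i$. By (G2),

$$N_T(i)\ge T^{1-\alpha_T-O(\delta)-\varepsilon}.$$

Let $\varepsilon$ and $\delta$ tend to zero. ∎

*Proof of Theorem 1.* Since $R_T\ge G_iN_T(i)$, Lemma 6 and (11) give the almost-sure lower bound. It implies $\mathbb P(1+R_T\ge T^{\gamma^--\varepsilon})\to1$ for each $\varepsilon>0$, and hence the lower bound in expectation.

Fix a small $\delta$. In a regular probe of a task with $G_i=0$, (10) gives $w_t(\pi_t)\ge\Delta_{\pi_t}/2$. Lemma 2 allows only $O(L_T)$ such blocks. Therefore, almost surely,

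$$\sum_iG_iN_T(i)\le R_T\le H\sum_{i:G_i>0}N_T(i)+O(L_T).\tag{14}$$

Let $\bar\gamma=\max_{i\in\mathcal D}\bar\gamma_i\le\gamma^+$, with $\bar\gamma=0$ if there are no decoys. Lemma 5(i)–(ii) gives the pathwise bound

$$R_T\le H\,\#\{\text{irregular }t\le T\}+O(L_T)+H\,Z_T\big(1-\bar\gamma-O(\delta)\big).\tag{15}$$

Letting $\delta\to0$ gives $R_T\le T^{\bar\gamma+o(1)}$ almost surely. Under logarithmic tuning, the first term has expectation $O_\delta(\log T)$, so $\mathbb ER_T\le T^{\bar\gamma+o(1)}$ too. ∎

## Appendix B. Proof of Theorem 2

Fix a flat decoy and restrict all vectors to $Y_i$. The inequality $\sqrt b\,\|d\|_n\le\Delta(d)$ is preserved by nonnegative combinations. Hence

$$\mathsf B(n)=\min_{e\in\mathcal E}\Delta(e)^2/\|e\|_n^2.$$

For each policy, fix a decomposition $d_\pi=\sum_e\lambda_{\pi,e}e$ with nonnegative coefficients. In a $\delta$-regular probe, Lemma 5(iii) also holds with $\bar n_t$ in place of $n_t$, by accuracy. The triangle inequality then gives

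$$\sum_e\lambda_{\pi_t,e}\Big(\Delta(e)-\sqrt{\mathsf B(\bar n_t)}\,\|e\|_{\bar n_t}\Big)\le\Delta_{\pi_t}-\sqrt{\mathsf B(\bar n_t)}\,\|d_{\pi_t}\|_{\bar n_t}=O(\delta).$$

Each summand is nonnegative, so

$$\|e\|_{\bar n_t}^2=(1+O(\delta))\frac{\Delta(e)^2}{\mathsf B(\bar n_t)}\qquad\text{whenever }\lambda_{\pi_t,e}>0.\tag{16}$$

This step holds for any finite generating set, whether or not the task is flat.

Let $\Psi(n)=\prod_xn(x)^{p(x)}$. Flatness gives $\sum_xp(x)e(x)/n(x)=\|e\|_n^2$. By the weighted AM–GM inequality and $c_i^*\in\mathcal P$,

$$\frac{\Psi(c_i^*)}{\Psi(n)}\le\sum_xp(x)\frac{c_i^*(x)}{n(x)}\le\max_e\frac{\|e\|_n^2}{\Delta(e)^2}=\frac1{\mathsf B(n)}.\tag{17}$$

Let $S_t$ be the sum of $\sum_e\lambda_{\pi_s,e}\Delta(e)^2$ over probes $s<t$ of this task. Then $S_t\to\infty$ and $\bar n_t/S_t\in\mathcal P$. All counts diverge, so along probes,

$$\begin{aligned}\Psi(\bar n_{t+1})-\Psi(\bar n_t)&=(1+o(1))\,\Psi(\bar n_t)\sum_e\lambda_{\pi_t,e}\|e\|_{\bar n_t}^2\\&=(1+o(1))\,\frac{\Psi(\bar n_t)}{\mathsf B(\bar n_t)}(S_{t+1}-S_t)\\&\ge(1-o(1))\,\Psi(c_i^*)(S_{t+1}-S_t).\end{aligned}$$

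The last two steps use (16) and (17). Summing and using the homogeneity of $\Psi$ gives $\liminf\Psi(\bar n_t/S_t)\ge\Psi(c_i^*)$. The maximizer on the compact set $\mathcal P$ is unique, so $\bar n_t/S_t\to c_i^*$. Consequently $\Gamma_i(n_t)\to\Gamma_i(c_i^*)$.

First-order optimality gives $\max_{c\in\mathcal P}\sum_xp(x)c(x)/c_i^*(x)=1$, which says that $\mathsf B(c_i^*)=1$. Thus $\Gamma_i(c_i^*)=1/(1+\mathsf A(c_i^*))$, which is the inner maximum in (4). Tasks with $G_i>0$ that are not decoys are selected $T^{o(1)}$ times, by Lemma 5 and (13). Lemma 6 and (14) now prove (4).

It remains to check the three cases.

**(a)** Given a cell $x=(h,s,b)$, choose an optimal policy that reaches $(h,s)$. Modify it to play $b$ there and zero-gap actions everywhere else, keeping its actions at the earlier states it reaches. This shows that $Y_i$ consists exactly of the cells with positive gap, and that the cone contains every coordinate vector.

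Take $p$ uniform and $\mathcal E=\{p(x)\mathbf 1_x\}$. The program then gives $c_i^*(x)=\operatorname{gap}(x)^{-2}$.

Moreover, $\mathsf B(n)=\min_xn(x)\operatorname{gap}(x)^2$. Hence $n\ge\mathsf B(n)c_i^*$ and $\mathsf A(n)\ge\mathsf B(n)\mathsf A(c_i^*)$. Therefore $\bar\gamma_i=\Gamma_i(c_i^*)$, and (15) gives the upper bound on $\mathbb ER_T$. The lower bound follows from (4).

**(b)** Each $d_\pi$ is a mixture of indicators of paths. Conversely, given a path, follow it when its initial state occurs, and follow an optimal policy otherwise. On $Y_i$, this history-dependent policy visits only that path.

Its vector of visit probabilities lies in the convex hull of the $d_\pi$, because every linear objective is maximized by a deterministic Markov policy. So the restricted path indicators generate the cone, and we take $p$ uniform.

**(c)** Here $d_\pi(x)$ is either zero or the product of the transition probabilities along the unique sequence leading to $x$. Take $p$ proportional to these products. ∎

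## Appendix C. Proof of Theorem 3

Consider toy environment 3, and put $M=H-1$. A policy of the decoy is the set $I\subseteq\{1,2,3\}$ of states where it chooses *go*. On $Y_i$ we have $d_I=\sum_{j\in I}d_{\{j\}}$. Also, $\Delta_{\{j\}}=\tau\sqrt{k_j}$ and $G_i=1/2$.

Let $m_j$ be the value of $\bar n_t$ at the *go* cell of state $j$. Put $m=\sum_jm_j$ and $\mu_j=m_j/m$. Then $\|d_I\|_{\bar n_t}^2=\frac M{9m}F_I(\mu)$, where

$$F_I(\mu)=\sum_{j\in I}\frac1{M\mu_j}+f_I(\mu),\qquad f_I(\mu)=\sum_s\frac{\big(\sum_{j\in I}P_j(s)\big)^2}{\sum_{j=1}^3\mu_jP_j(s)}.$$

Write $q_j=F_{\{j\}}/k_j$ and $q_*=\max_jq_j$. The full set $I=\{1,2,3\}$ has the largest norm, and every $\Delta_I$ is $O(\tau)$. Therefore

$$\mathsf B(\bar n_t)=\frac{9m\tau^2}{Mq_*},\qquad\frac{\mathsf B(\bar n_t)}{\mathsf A(\bar n_t)}=4\tau^2(1+O(\tau))\,\Lambda,\qquad\Lambda:=\frac{F_{\{1,2,3\}}}{q_*}.\tag{18}$$

The constants in $O(\tau)$ here, and in $O(\theta)$ below, are absolute. Direct calculation gives the following values.

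| Point | $f_{\{1\}}/5$ | $f_{\{2\}}/8=f_{\{3\}}/8$ | $f_{\{1,2,3\}}$ |
|---|---|---|---|
| $\mu^{\rm a}=(1,0,0)$ | $1/5$ | $51/256$ | $289/32$ |
| $\mu^{\rm b}=(0,\frac12,\frac12)$ | $136/675$ | $13/64$ | $\sum_jf_{\{j\}}+19/4$ |

Note that $51/256<1/5$ and $136/675<13/64$. Choose $\theta>0$ small, then $M\ge\theta^{-2}$, then $\tau$ small. For $\mu^0\in\{\mu^{\rm a},\mu^{\rm b}\}$, let

$$\mathcal U(\mu^0)=\{\mu:\mu_j\le\mu_j^0+\theta\text{ for all }j\}.$$

**Step 1: both regions are invariant.** We claim that, for some $c>0$,

$$\mu\in\mathcal U(\mu^0)\ \text{ and }\ \mu_j\ge\mu_j^0+\theta/2\quad\Longrightarrow\quad q_j\le(1-c)q_*.$$

If $\mu_j^0=0$, then $1/(M\mu_j)\le2\theta$, and the claim follows from the strict inequalities above by continuity. Otherwise, up to symmetry, $\mu^0=\mu^{\rm b}$ and $j=2$. Then $\mu_3\le\mu_2-\theta$, so $F_{\{3\}}-F_{\{2\}}$ is at least a constant times $\theta$. Since $F_{\{2\}}$ is bounded there, the claim follows again.

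By (16), a $\delta$-regular probe with policy $I$ has $q_j\ge(1-O(\delta))q_*$ for every $j\in I$. A coordinate $\mu_j$ can increase only when $j\in I$, and then by at most $1/(3m)$. So for small $\delta$ and $m\ge1/\theta$, a regular block cannot leave $\mathcal U(\mu^0)$.

**Step 2: the process stays in each region with positive probability.** Gaussian noise has full support. Hence any finite sequence of policies and feasible trajectories has positive probability.

Prescribe the first $t_0$ blocks as follows. Half use the good task. The rest use $\{1\},\{2\},\{3\}$ in fixed positive proportions satisfying $\mu_j<\mu_j^0+\theta/2$. Each trajectory of each policy occurs within one of its expected number of times. All counts are then at least a constant times $t_0$, and all totals are within $O(1)$ of their means.

Given this event, the unused trajectories and the vectors $(u_t,v_t)_{t\ge t_0+2}$ retain their original joint law. For fixed $\varepsilon$, the following hold with conditional probability tending to one as $t_0\to\infty$:

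- For all $k$, the totals over the next $k$ trajectories of each policy are within $\varepsilon k+\sqrt{t_0}$ of their means.
- For all $t\ge t_0+2$, we have $|u_t|^2+|v_t|^2\le1+\delta$.
- Conditions (G1) and (G2) hold for all $T\ge2t_0+4$.

The first property makes all blocks from $t_0+2$ onward $O(\varepsilon)$-accurate. For small $\varepsilon$, Lemma 4 gives (8) from $2t_0+4$ onward. Between these two times, (8) holds because all widths are $O(\sqrt{L_{t_0}/t_0})\le\delta$.

Thus all blocks from $t_0+2$ onward are regular. Block $t_0+1$ moves $\mu$ by only $O(1/t_0)$. By Step 1, the process remains in $\mathcal U(\mu^0)$ forever.

**Step 3: the exponents differ.** In $\mathcal U(\mu^{\rm b})$, we have $\sum_jF_{\{j\}}\le21q_*$ and $q_*\ge13/64-O(\theta)$. Hence

$$\Lambda\le21+\frac{19}4\cdot\frac{64}{13}+O(\theta)<44.5.$$

Now consider a run that stays in $\mathcal U(\mu^{\rm a})$. For large $t$, let $s<t$ be the last probe with $1\in I$. At time $s$, (16) gives $q_*\le(1+o(1))q_1\le1/5+O(\theta)$. Also,

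$$m(s)\ge m_1(t)-\tfrac13\ge(1-3\theta)\,m(t).$$

By (18), $q_*/m$ is nonincreasing in time. So $q_*\le1/5+O(\theta)$ at time $t$ too, and

$$\Lambda\ge5\cdot\frac{289}{32}-O(\theta)>45.$$

For small $\tau$, (18) therefore separates the eventual values of $\mathsf B/\mathsf A$ on the two events by a fixed positive margin. The same is true of $\Gamma_i$, which is a strictly increasing function of this ratio. Since $\bar n_t/n_t\to1$ coordinatewise, Lemma 6 and (14) complete the proof. ∎

## Appendix D. Proof of Proposition 4

For the shared-draw version, take $u_t=v_t=g_t/\sqrt{2\log t}$. The two scores in (6) coincide. Condition (G2) still holds with the probability stated in Lemma 1, since the coordinatewise maximum of $\xi$ and $\zeta$ has squared norm at most $|\xi|^2+|\zeta|^2$. Lemmas 1–4 therefore apply unchanged.

Fix a small $\delta$. Almost surely, every large block is $\delta$-accurate, satisfies (8), and has $|v_t|\le2$. As before, an optimal policy of a best task has width at most $\sqrt2\delta$.

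The policy $\pi_t$ now maximizes one score over all policies of all available tasks. Consequently,

$$2w_t(\pi_t)\ge G_{i_t}+\Delta_{\pi_t}-O(\delta).$$

So in every large block with positive regret, $w_t(\pi_t)$ is bounded below by a positive constant. By Lemma 2, there are $O(L_T)$ such blocks up to $T$. ∎
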